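# Gramian Bounds on the H∞-norm and the Dimension of Test Input Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Balakrishnan and Vandenberghe improved the Enns-Glover lower bound on the $\mathbf H_\infty$-norm by evaluating a dual semidefinite program at one point of a family built from Gramians. We determine how accurate the best point of this family is, and how large a family a prescribed accuracy requires. Consider a stable, strictly proper system with $n$ states, $m$ inputs and $(A,B)$ controllable. The best point underestimates the norm by a factor of at most $\sqrt2$ if $m=1$, and at most $\sqrt{2n}$ if $m\ge2$. Both constants are sharp. We then allow any linear space of inputs that depends on $(A,B)$ but not on $C$. Fix $\kappa>1$ with $\kappa^2$ not an integer, and let $\lfloor\kappa^2\rfloor<m\le n$. In the worst case over complex pairs $(A,B)$, the least dimension that guarantees the factor $\kappa$ is $n\,m^{1/\lfloor\kappa^2\rfloor}$, up to constants depending on $\kappa$ and a factor $\log^4 n$.

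## 1 Introduction

The $\mathbf H_\infty$-norm of a stable linear time-invariant system can be computed by iterating on the eigenvalues of a Hamiltonian matrix [BBK89, BS90]. Bounds that require only Lyapunov equations remain useful because they are explicit. The standard ones are those of Enns and Glover [Enn84, Glo84],

$$\sigma_1\le\|H\|_\infty\le2(\sigma_1+\cdots+\sigma_n),\tag{1}$$

where $\sigma_1\ge\cdots\ge\sigma_n$ are the Hankel singular values of the strictly proper transfer function $H$. Thus $\sigma_1$ gives the norm within a factor $2n$.

Balakrishnan and Vandenberghe [BV03, §6.2] sharpened the lower bound using semidefinite programming (SDP) duality. Their construction turns a unit vector $z\in\mathbf C^n$ into a dual feasible point. They take for $z$ the dominant Hankel direction, but the point is feasible for every $z$. We ask what is gained by optimizing over $z$, and what is gained by enlarging the family. The answers, for stable and strictly proper systems with controllable realizations, are as follows.

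- Optimizing over $z$ is an $n\times n$ Hermitian eigenvalue problem. Its *sharp worst-case ratio* to the norm is $\sqrt2$ for one input, whatever the order and the poles, and $\sqrt{2n}$ for two or more inputs. For minimal realizations, also using the transposed system reduces the latter to order $n^{1/3}$.

- Applied to a *nonminimal realization* of order $knm$, the same formula has the sharp ratio $1/\cos\frac{\pi}{2k+2}$ for any number $m$ of inputs.

- Our main result concerns the *least dimension* of a space of test inputs, chosen from $(A,B)$ alone, that gives the norm within a factor $\kappa$ for every $C$. Fix an integer $J\ge1$ and $\sqrt J<\kappa<\sqrt{J+1}$, and let $J<m\le n$. The worst-case dimension over complex pairs lies between constant multiples of $nm^{1/J}$ and $nm^{1/J}\log^4n$. For $J=1$ it is of order exactly $nm$.

Earlier estimates of this kind depend on the order or on the poles. Ivanov, Anderson, Absil and Gevers [IAAG11] use reproducing kernels to bound the $\mathbf H_\infty$-norm by a pole-dependent multiple of the $\mathbf H_2$-norm. Tu, Boczar and Recht [TBR18] test scalar discrete-time systems with all inputs of a given length. Their tests need no model, but the length required grows as the poles approach the unit circle. For scalar functions, the related problem of discretizing a uniform norm is surveyed in [DKT26]. We know of no earlier result on the number of input directions needed in the multivariable case.

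Several of our tools are borrowed. The expansion in powers of an all-pass function in §3.1 underlies the Hambo transform [HHVW03]. The case $k=1$ there rests on the standard reproducing kernel inequality for multipliers; see [FHR18, (2.1) and Example 5.3]. The sine weights are classical, and the associated tridiagonal example appears in [TBR18, §4.2]. The count in Appendix A is a finite-rank, matrix-valued version of the estimates of Peller and Semmes for Hankel operators in small Schatten classes [Pel83, Sem84], and we prove it directly.

All matrices are complex. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix or the $\mathbf L_2$ norm of a signal, and $P_E$ for the orthogonal projection onto $E$. Signals are defined on all of $\mathbf R$ and identified with their Fourier transforms, so $\|u\|^2=\frac1{2\pi}\int|u(j\omega)|^2d\omega$. Logarithms are to base 2, and $c$ denotes absolute constants that may change from line to line.

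## 2 Dual feasible points and test inputs

We call $(A,B)\in\mathbf C^{n\times n}\times\mathbf C^{n\times m}$ a *stable pair* if it is controllable and all eigenvalues of $A$ have negative real part. Throughout, $(A,B)$ is a stable pair, $C\in\mathbf C^{p\times n}$, and

$$F(s)=(sI-A)^{-1}B,\qquad H(s)=CF(s).$$

### 2.1 Test spaces

The dual SDP for $\|H\|_\infty^2$ in [BV03, §6] is

$$\begin{array}{ll}\text{maximize}&\mathbf{Tr}\,CZ_{11}C^*\\ \text{subject to}&AZ_{11}+Z_{11}A^*+BZ_{12}^*+Z_{12}B^*=0,\quad \mathbf{Tr}\,Z_{22}=1,\quad Z=\begin{bmatrix}Z_{11}&Z_{12}\\Z_{12}^*&Z_{22}\end{bmatrix}\ge0.\end{array}$$

An input $u$ with $\|u\|=1$ and state $x=Fu$ gives the feasible point $Z=\int\begin{bmatrix}x\\u\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}^*dt$, with objective value $\|Hu\|^2$.

A *test space* is a finite-dimensional subspace $\mathcal U$ of $\mathbf C^m$-valued $\mathbf L_2$ signals. It yields the lower bound

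$$\gamma_{\mathcal U}(H)=\max\{\|Hu\|\mid u\in\mathcal U,\ \|u\|\le1\}\le\|H\|_\infty .$$

### 2.2 The Gramian bound

Let $\mathcal U(A,B)$ be the $n$-dimensional space of inputs $F(j\omega)^*\xi$ with $\xi\in\mathbf C^n$. In the time domain these are $u(t)=B^*e^{-A^*t}\xi$ for $t\le0$ and $u(t)=0$ for $t>0$. We call

$$\gamma=\gamma(A,B,C)=\gamma_{\mathcal U(A,B)}(H)$$

the *Gramian bound* of the realization. It is invariant under changes of state coordinates. Define $W_c$, $W_o$ and $W_p$ by

$$AW_c+W_cA^*+BB^*=0,\qquad A^*W_o+W_oA+C^*C=0,\qquad AW_p+W_pA^*+W_cC^*CW_c=0.$$

**Proposition 1** *$\gamma^2$ is the largest generalized eigenvalue of $(W_cW_oW_c+W_p,\ W_c)$. In particular, $\gamma\ge\sigma_1$.*

*Proof.* The input $u=F^*\xi$ has $\|u\|^2=\xi^*W_c\xi$. The state is $W_ce^{-A^*t}\xi$ for $t\le0$ and $e^{At}W_c\xi$ for $t\ge0$. The output energies on these two half-lines are $\xi^*W_p\xi$ and $\xi^*W_cW_oW_c\xi$. Dropping the first leaves the largest eigenvalue of $W_oW_c$, which is $\sigma_1^2$. □

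The point used in [BV03, §6.2] corresponds to $\xi=W_c^{-1/2}z$, with $z$ a dominant unit eigenvector of $W_c^{1/2}W_oW_c^{1/2}$.

### 2.3 Systems with separated time scales

The examples in §3.2–3.4 come from one family. Take nonzero $a_1,\dots,a_n\in\mathbf C^p$, unit vectors $b_1,\dots,b_n\in\mathbf C^m$, and $\lambda_k=\rho^k$ with $0<\rho<1$. Let

$$H(s)=\sum_{k=1}^n\frac{\lambda_k}{s+\lambda_k}\,a_kb_k^*,\qquad S_k=\sum_{i\le k}a_ib_i^*,\qquad S_0=0.\tag{2}$$

Then $H(0)=S_n$. We use the minimal realization in which $A=-\mathbf{diag}(\lambda_k)$, the rows of $B$ are $\sqrt{2\lambda_k}\,b_k^*$, and the columns of $C$ are $\sqrt{\lambda_k/2}\,a_k$.

**Lemma 1** *For the system (2), as $\rho\to0$,*

$$\gamma^2\to\max_k g_k,\qquad g_k=|S_{k-1}b_k+a_k/2|^2+|a_k|^2/4 .$$

*Proof.* The space $\mathcal U(A,B)$ is spanned by the unit-norm inputs $u_k=\sqrt{2\lambda_k}\,b_k/(\lambda_k-j\omega)$. For $k\ne l$ we have $\int|u_k||u_l|\,d\omega\to0$, and $\|H\|_\infty\le\sum|a_k|$ for all $\rho$. Hence the Gram matrix of the $u_k$ tends to $I$, and the off-diagonal entries of the Gram matrix of the $Hu_k$ tend to zero. The substitution $\omega=\lambda_kx$ and dominated convergence give

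$$\|Hu_k\|^2\to\frac1\pi\int\Big|S_{k-1}b_k+\frac{a_k}{1+jx}\Big|^2\frac{dx}{1+x^2}=g_k.\qquad\square$$

**Remark 1** The choice of $z$ in [BV03] does not improve the order of the ratio in (1), even for scalar systems. Take $b_k=1$, $a_1>1$, and $a_k=1$ for $k\ge2$. As $\rho\to0$, we have $W_c\to I$ and $W_o\to\mathbf{diag}(a_k^2/4)$, so $z$ tends to the first coordinate direction. The resulting bound tends to $a_1/\sqrt2$, while $H(0)=n-1+a_1$. The ratio approaches $\sqrt2\,n$ as $a_1\downarrow1$. ◇

## 3 Accuracy of the Gramian bound

### 3.1 Realizations with a scalar denominator

Let $d$ be a polynomial of degree $\nu\ge1$, with all roots in the open left half-plane, such that $dH$ is a polynomial matrix. For example, $d(s)=\det(sI-A)$ works for every $C$. For $k\ge1$ define

$$\mathcal U_k=\Big\{\,q(j\omega)\big/\,\overline{d(j\omega)}^{\,k}\ \Big|\ q\text{ a }\mathbf C^m\text{-valued polynomial},\ \deg q<k\nu\Big\}.$$

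This space has dimension $k\nu m$. It equals $\mathcal U(\tilde A,\tilde B)$ for the block companion realization of $H$ with denominator $d^k$, so Proposition 1 evaluates $\gamma_{\mathcal U_k}(H)$.

**Theorem 1** *For all $m$ and $p$,*

$$\gamma_{\mathcal U_k}(H)\le\|H\|_\infty\le\frac{\gamma_{\mathcal U_k}(H)}{\cos\frac{\pi}{2k+2}}.$$

*The second inequality is an equality for $H(s)=1/(s+1)$ and $d(s)=s+1$.*

*Proof.* All functions are restricted to the imaginary axis. Let $\theta=\bar d/d$, and let $\mathcal K$ be the space of scalar functions $q/\bar d$ with $\deg q<\nu$. Then $|\theta|=1$.

For $a,b\in\mathcal K$ and $i\ge1$, the function $\theta^ia\bar b$ extends analytically to the right half-plane and is $O(|s|^{-2})$ there. Its integral therefore vanishes, so the spaces $\theta^i\mathcal K$, $i\in\mathbf Z$, are mutually orthogonal. Counting dimensions gives $\mathcal U_k=\bigoplus_{i=0}^{k-1}\theta^{-i}\mathcal K^m$.

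Choose $\omega_0$ and a unit vector $v$ with $|H(j\omega_0)v|=\|H\|_\infty$. Let $\phi$ be a unit-norm element of $\mathcal K$ that maximizes $|\phi(j\omega_0)|$. This maximum is positive, and

$$|y(j\omega_0)|\le\|y\|\,|\phi(j\omega_0)|\quad\text{for all }y\in\mathcal K^p.\tag{3}$$

Put $\chi=\theta(j\omega_0)/\theta$. The entries of $H\phi v$ are strictly proper with denominator $d\bar d$, so partial fractions give

$$H\phi v=y_0+\chi^{-1}y_1,\qquad y_0,y_1\in\mathcal K^p .$$

Since $\chi(j\omega_0)=1$, applying (3) to $y_0+y_1$ shows that $\|y_0+y_1\|\ge\|H\|_\infty$.

Let $w_i=\sqrt{2/(k+1)}\,\sin\frac{i\pi}{k+1}$ for $0\le i\le k+1$. Then $w_0=w_{k+1}=0$, $\sum w_i^2=1$, and $\sum w_iw_{i+1}=\eta$, where $\eta=\cos\frac\pi{k+1}$. The input $u=\sum_{i=1}^kw_i\chi^{i-1}\phi v$ lies in $\mathcal U_k$ and has unit norm. Its output is

$$Hu=\sum_{i=0}^k\chi^{i-1}(w_iy_0+w_{i+1}y_1).$$

By orthogonality,

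$$\|Hu\|^2=\frac{1+\eta}2\|y_0+y_1\|^2+\frac{1-\eta}2\|y_0-y_1\|^2\ge\cos^2\!\Big(\frac\pi{2k+2}\Big)\|H\|_\infty^2 .$$

In the example, $\mathcal K$ is one-dimensional and $H=(1+\theta)/2$. The Gram matrix of the outputs $H\theta^{-i}\phi$, $0\le i<k$, is tridiagonal, with $1/2$ on the diagonal and $1/4$ beside it. Its largest eigenvalue is $(1+\eta)/2$. □

### 3.2 One input

**Proposition 2** *If $m=1$, then $\|H\|_\infty\le\sqrt2\,\gamma$. For each $n$, the constant is best possible, even among minimal realizations with one output.*

*Proof.* Take $d(s)=\det(sI-A)$. Then $\mathcal U(A,B)\subseteq\mathcal U_1$, and both spaces have dimension $n$. Theorem 1 with $k=1$ gives the inequality.

For sharpness, take $b_k=1$ and $a_n=1$ in (2), and let $a_k=\epsilon$ for $k<n$. As $\rho\to0$ and then $\epsilon\to0$, Lemma 1 gives $\gamma^2\to1/2$, while $H(0)\to1$. □

### 3.3 Several inputs

**Proposition 3** *For every $m$, $\|H\|_\infty\le\sqrt{2n}\,\gamma$. For each $n$ and each $m\ge2$, the constant is best possible, even among minimal realizations with one output.*

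*Proof.* Choose coordinates with $W_c=I$, so that $A+A^*+BB^*=0$. With $R=(j\omega I-A)^{-1}$, this gives $FF^*=R+R^*$. Hence $HH^*=G+G^*$ on the imaginary axis, where $G(s)=C(sI-A)^{-1}C^*$.

The Gramians of $G$ are $W_p$ and $W_o$, so its Hankel singular values are the singular values of $W_o^{1/2}W_p^{1/2}$. Their sum is at most $\frac12\mathbf{Tr}(W_o+W_p)$. By (1) applied to $G$, and by Proposition 1,

$$\|H\|_\infty^2\le2\|G\|_\infty\le2\,\mathbf{Tr}(W_o+W_p)\le2n\gamma^2 .$$

For sharpness, take $a_k=1$ in (2), and choose each $b_k$ orthogonal to $b_1+\cdots+b_{k-1}$. This is possible because $m\ge2$. Then $S_{k-1}b_k=0$ for all $k$, so $\gamma^2\to1/2$, while $|H(0)|^2=n$. □

### 3.4 Use of the transposed system

As in [BV03, §6.3], a second bound comes from $\|H^T\|_\infty=\|H\|_\infty$. For a minimal realization, let $\gamma_T=\gamma(A^T,C^T,B^T)$. By Proposition 2, $\gamma_T$ is within $\sqrt2$ of the norm when $p=1$. With two inputs and two outputs, however, both bounds can be poor.

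**Proposition 4** *Every minimal realization satisfies*

$$\|H\|_\infty\le(3\pi n)^{1/3}\max(\gamma,\gamma_T).$$

*For each $n$ and all $m,p\ge2$, there is a minimal realization with $\|H\|_\infty\ge\frac15n^{1/3}\max(\gamma,\gamma_T)$.*

*Proof.* Use balanced coordinates, so that $\mathbf{Tr}\,W_c=\mathbf{Tr}\,W_o=\sum\sigma_i$. Let $R=(j\omega I-A)^{-1}$ and $H'=dH(j\omega)/d\omega=-jCRF$. Then

$$HH'^*H=j\,(HF^*)\,\big((CR)^*H\big).$$

The columns of $F^*$ lie in $\mathcal U(A,B)$, and those of $\overline{CR}$ lie in $\mathcal U(A^T,C^T)$. In the Frobenius norm, the mean squares $\frac1{2\pi}\int\|\cdot\|_F^2\,d\omega$ of the two factors are therefore at most $\gamma^2\sum\sigma_i$ and $\gamma_T^2\sum\sigma_i$. By Cauchy-Schwarz,

$$\int\|HH'^*H\|\,d\omega\le2\pi\gamma\gamma_T\sum\sigma_i .$$

The function $h(\omega)=\|H(j\omega)\|$ is Lipschitz and vanishes at $\pm\infty$. Wherever it is differentiable, $h'=\Re(y^*H'v)$ for a dominant pair of singular vectors $y,v$. Since $y^*HH'^*Hv=h^2\,\overline{y^*H'v}$, we have $h^2|h'|\le\|HH'^*H\|$. Thus

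$$2\|H\|_\infty^3\le\int|(h^3)'|\,d\omega\le6\pi\gamma\gamma_T\sum\sigma_i,$$

and $\sigma_i\le\gamma$ gives the first claim.

For the second, put $\epsilon=n^{-1/3}$. In (2) take $a_k=(\epsilon,\pm\sqrt{1-\epsilon^2})$ and $b_k=(\epsilon,\pm\sqrt{1-\epsilon^2})$, padded with zeros, and run cyclically through the four pairs of signs. A full cycle adds $4\epsilon^2$ to the $(1,1)$ entry of $S_k$ and changes no other entry. An incomplete cycle contributes a matrix of norm at most 3.

Hence $|S_{k-1}b_k|\le n\epsilon^3+3=4$, and $\gamma<5$ for small $\rho$ by Lemma 1. Exchanging $a_k$ and $b_k$ gives $\gamma_T<5$. The $(1,1)$ entry of $H(0)$ is $n\epsilon^2=n^{1/3}$. □

## 4 The least dimension of a test space

With several inputs, Theorem 1 achieves a constant ratio by raising the dimension from $n$ to $nm$. We now ask whether a better choice of inputs avoids this increase.

Say that a test space $\mathcal U$ is *$\kappa$-accurate* for $(A,B)$ if

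$$\|H\|_\infty\le\kappa\,\gamma_{\mathcal U}(H)\quad\text{for every output matrix }C.$$

The space must not depend on $C$, since otherwise one input concentrated near the peak frequency would suffice. Let $N(n,m,\kappa)$ be the least $N$ such that every stable pair with $m$ inputs and at most $n$ states has a $\kappa$-accurate test space of dimension at most $N$.

**Theorem 2** *Let $J\ge1$ be an integer, and let $J<m\le n$.*

1. *If $1<\kappa<\sqrt{J+1}$, then*
$$N(n,m,\kappa)\ge\frac{(\sqrt{J+1}/\kappa-1)^2}{8J^2(J+1)}\;n\,m^{1/J}.$$

2. *If $\kappa>\sqrt J$ and $\delta=(1-\sqrt J/\kappa)/(2J+1)$, then*
$$N(n,m,\kappa)\le c\,J^2\delta^{-1}\,n\,m^{1/J}\log^4(2n/\delta).$$
*The test space can be taken as $\mathcal U(\tilde A,\tilde B)$, where the stable pair $(\tilde A,\tilde B)$ is obtained by appending modes to $(A,B)$.*

Thus the exponent of $m$ drops from $1/J$ to $1/(J+1)$ as $\kappa$ crosses $\sqrt{J+1}$, and it is constant between these thresholds.

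**Remark 2** For fixed $1<\kappa<\sqrt2$, statement 1 and Theorem 1 show that $N(n,m,\kappa)$ is of order exactly $nm$ when $2\le m\le n$. The explicit spaces of §3.1 then have the optimal order of dimension. Statement 1 with $m=n$ also shows that dimension $O(n)$ cannot guarantee any fixed factor. In the other direction, statement 2 with $J=\lceil\log m\rceil$ gives the factor $2\sqrt{\lceil\log m\rceil}$ with dimension $O(n\log^7n)$. ◇

### 4.1 The lower bound

We build a tree of nested resonances in which the broader resonances have more input channels.

*Proof of statement 1.* Let

$$\beta=\Big\lfloor\Big(\frac m{J+1}\Big)^{1/J}\Big\rfloor\ge1,\qquad L=\Big\lfloor\frac n{(J+1)\beta^J}\Big\rfloor\ge1 .$$

We have $L\beta^J\ge n/(2J+2)$. Since $(J+1)^{1/J}\le2$, we also have $\beta\ge m^{1/J}/4$. Therefore

$$L\beta^{J+1}\ge\frac{n\,m^{1/J}}{8(J+1)}.\tag{4}$$

Select disjoint groups of input channels, numbered $i=0,\dots,J$, with $\beta^i$ channels in group $i$. Form a forest with $L$ roots at level $J$, in which every node at level $i\ge1$ has $\beta$ children at level $i-1$. Level $i$ then has $L\beta^{J-i}$ nodes.

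Fix $R>1$. To each node $\alpha$ at level $i$ we assign a center $\omega_\alpha$, a band, and a filter:

$$\Omega_\alpha=\{\omega\mid|\omega-\omega_\alpha|\le R\epsilon_i\},\qquad g_\alpha(s)=\frac{\epsilon_i}{s-j\omega_\alpha+\epsilon_i}.$$

Take $\epsilon_J=1$ and give the roots disjoint bands. Given level $i$, place the children of $\alpha$ at distinct points of the interval $|\omega-\omega_\alpha|<\epsilon_i/R$. Choose $\epsilon_{i-1}<\epsilon_i$ so small that their bands are disjoint and lie in that interval. On the imaginary axis, $|g_\alpha|\le1$ everywhere and $|g_\alpha|\le1/R$ outside $\Omega_\alpha$.

Let the states be the signals obtained by passing each channel of group $i$ through each filter at level $i$. This is a stable pair, because different nodes have different poles and the states of one node are driven by different channels. Its order is $(J+1)L\beta^J\le n$.

Choose a leaf $\alpha_0$ with ancestors $\alpha_1,\dots,\alpha_J$, and choose a coordinate vector $v_i$ from each group $i$. A suitable $C$ gives

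$$H=\sum_{i=0}^Jg_{\alpha_i}v_i^*.$$

The $v_i$ are orthonormal, and $|\omega_{\alpha_0}-\omega_{\alpha_i}|\le\epsilon_i/R$. Evaluating at $\omega_{\alpha_0}$ therefore gives

$$\|H\|_\infty^2\ge\frac{J+1}{1+R^{-2}}.\tag{5}$$

Now let $\mathcal U$ be a test space with orthonormal basis $u_1,\dots,u_N$. Put

$$t(\alpha,v)=\sum_{l=1}^N\|1_{\Omega_\alpha}v^*u_l\|^2 .$$

Write $\Omega_i=\Omega_{\alpha_i}$ and $\Omega_{-1}=\emptyset$. Split $g_{\alpha_i}$ into its restrictions to $\Omega_i\setminus\Omega_{i-1}$, to $\Omega_{i-1}$, and to the complement of $\Omega_i$. The sets $\Omega_i\setminus\Omega_{i-1}$ are disjoint, so the first parts together have gain at most 1. Bounding the remaining parts separately gives

$$\gamma_{\mathcal U}(H)\le1+\sum_{i=1}^J\sqrt{t(\alpha_{i-1},v_i)}+\frac{J+1}R .$$

Choose the leaf and the $v_i$ independently and uniformly at random. For $i\ge1$, the pair $(\alpha_{i-1},v_i)$ is uniform over $L\beta^{J-i+1}\cdot\beta^i=L\beta^{J+1}$ possibilities. The corresponding values of $t$ sum to at most $N$, because the bands at one level are disjoint. By concavity of the square root, some choice satisfies

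$$\gamma_{\mathcal U}(H)\le1+J\sqrt{\frac N{L\beta^{J+1}}}+\frac{J+1}R.\tag{6}$$

For each $R$, the pair has a $\kappa$-accurate space with $N\le N(n,m,\kappa)$. Combining (5) and (6), and letting $R\to\infty$, we obtain

$$\frac{\sqrt{J+1}}\kappa\le1+J\sqrt{\frac{N(n,m,\kappa)}{L\beta^{J+1}}}.$$

The claim follows from (4). □

### 4.2 The upper bound

Let $\mathcal F$ be the space of row-vector functions $\xi^TF$, $\xi\in\mathbf C^n$. These are all the single-output transfer functions of the pair. Fix $0<\delta<1$. For a compact interval $I$ of frequencies, let $\Delta(I)$ be the least dimension of a subspace $E\subseteq\mathbf C^m$ such that

$$\big|\big(f(j\omega)-f(j\omega')\big)P_{E^\perp}\big|\le\delta\|f\|_\infty\quad\text{for all }f\in\mathcal F\text{ and }\omega,\omega'\in I.\tag{7}$$

Thus $\Delta(I)$ counts the input directions in which the frequency response can change appreciably on $I$. The key fact is that the total number of such directions is nearly $n$, whatever the poles and the number of inputs.

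**Lemma 2** *Let $(A,B)$ be a stable pair with at most $n$ states. Every finite family of compact intervals with disjoint interiors satisfies*

$$\sum_I\Delta(I)\le M,\qquad M=c_0\,n\,\delta^{-1}\log^4(2n/\delta),$$

*where $c_0\ge1$ is an absolute constant.*

The proof is in Appendix A.

*Proof of statement 2.* For each $H$ there is a unit vector $a$ with $\|a^*H\|_\infty=\|H\|_\infty$, and $\gamma_{\mathcal U}(H)\ge\gamma_{\mathcal U}(a^*H)$. It therefore suffices to treat $f\in\mathcal F$ with $\|f\|_\infty=1$. These functions form a compact set, so there is a finite set $X$ of frequencies such that $\max_{\omega\in X}|f(j\omega)|\ge1-\delta$ for all of them.

*Nested partitions.* A *block* is a set of consecutive points of $X$, and $\Delta$ of a block means $\Delta$ of its convex hull. Put $\beta=m^{1/J}$. The only block at level $J$ is $X$, and we assign it the subspace $\mathbf C^m$.

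For $i=J-1,\dots,0$, split each block at level $i+1$, from left to right, into maximal blocks with $\Delta<\beta^i$. This is possible because a single point has $\Delta=0$. Assign to each new block a subspace of least dimension satisfying (7). Every subspace at level $i$ has dimension at most $\beta^i$, and those at level 0 are $\{0\}$.

Let $N_i$ be the number of blocks at level $i$. Consider a block at level $i$ that is not the last in its parent. By maximality, the interval from its first point to the first point of the next block has $\Delta\ge\beta^i$. These intervals have disjoint interiors, so Lemma 2 gives

$$N_i\le N_{i+1}+M/\beta^i .$$

Since $\beta^J=m\le n\le M$, we have $N_J=1\le M/\beta^J$. Hence $N_i\le(J+1)M/\beta^i$ for all $i$.

*Tests.* For each block below level $J$, form the *test* $(x,E)$, where $x$ is the first point of the block and $E$ is the subspace of its parent. The dimensions of all tests sum to at most

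$$\sum_{i<J}N_i\beta^{i+1}\le J(J+1)M\beta.\tag{8}$$

Given $f$, let $t$ be the maximum of $|f(jx)P_E|$ over all tests. Take $\omega\in X$, and let $x_i$ be the first point of the level-$i$ block containing $\omega$. The test at the top level gives $|f(jx_{J-1})|\le t$.

For $i\le J-2$, the points $x_i$ and $x_{i+1}$ lie in the same block at level $i+1$. If $E$ is the subspace of that block, then $(x_i,E)$ is a test. By (7),

$$|f(jx_i)|^2=|f(jx_i)P_E|^2+|f(jx_i)P_{E^\perp}|^2\le t^2+\big(|f(jx_{i+1})|+\delta\big)^2 .$$

Downward induction, using the triangle inequality in $\mathbf R^2$, gives $|f(jx_0)|\le\sqrt J\,t+(J-1)\delta$. At level 0, (7) gives $|f(j\omega)|\le|f(jx_0)|+\delta$. Maximizing over $\omega\in X$ yields

$$1-\delta\le\sqrt J\,t+J\delta.\tag{9}$$

*Realization.* For each test frequency $x$, let the columns of $V_x$ be an orthonormal basis for the sum of the subspaces tested at $x$. Append to $(A,B)$ the decoupled blocks $\big((jx-\epsilon)I,\ V_x^*\big)$, and pad $C$ with zeros. For small $\epsilon>0$, the new poles differ from the old ones, so the result $(\tilde A,\tilde B)$ is a stable pair. By (8), its order is at most

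$$n+J(J+1)M\beta\le3J^2M\beta .$$

For each unit vector $v$ in the range of $V_x$, the space $\mathcal U=\mathcal U(\tilde A,\tilde B)$ contains the unit-norm input

$$u=\frac{\sqrt{2\epsilon}}{\epsilon+jx-j\omega}\,v .$$

The energy $\|fu\|^2$ is a Poisson average of $|fv|^2$ centered at $x$. It tends to $|f(jx)v|^2$ as $\epsilon\to0$, uniformly in $f$ and $v$, because the unit ball of $\mathcal F$ is bounded and equicontinuous.

One choice of $\epsilon$ therefore gives $\gamma_{\mathcal U}(f)\ge t-\delta$ for all $f$ of unit norm. With (9),

$$\gamma_{\mathcal U}(f)\ge\frac{1-(2J+1)\delta}{\sqrt J}=\frac1\kappa.\qquad\square$$

## 5 Conclusions

For stable, strictly proper systems, optimizing over the dual feasible points of [BV03] gives the $\mathbf H_\infty$-norm within $\sqrt2$ when there is one input. The computation requires three Lyapunov equations and one Hermitian eigenvalue problem. With several inputs the sharp ratio is $\sqrt{2n}$, and a constant ratio requires a larger test space. Theorem 2 determines how much larger, as a power of $m$, when $\kappa^2$ is not an integer and $\lfloor\kappa^2\rfloor<m\le n$.

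For $\kappa>\sqrt2$, a factor $\log^4n$ remains between our bounds, and we have not determined the order when $\kappa^2$ is an integer. The spaces of §3.1 are explicit. Section 4.2 proves existence only, and we make no claim about the cost of constructing its spaces.

## A Proof of Lemma 2

We sample high-order derivatives on a dyadic grid in the right half-plane. A rank argument shows that few of their singular values are significant. The corresponding singular vectors then supply the subspaces in (7).

### A.1 Normalization

By Auerbach's lemma, $\mathcal F$ has a basis $f_1,f_2,\dots$ with $\|f_i\|_\infty=1$, in which every $f$ has coefficients of modulus at most $\|f\|_\infty$. The basis has at most $n$ elements. Let $G=C_0F$ be the matrix with rows $n^{-1/2}f_i$. Then $\|G\|_\infty\le1$, and every $f\in\mathcal F$ with $\|f\|_\infty\le1$ can be written as

$$f=a^TG,\qquad|a|\le n .$$

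For $\Re z>0$ and $k\ge0$ define

$$D_k(z)=(\Re z)^k\,C_0(zI-A)^{-k-1}B=\frac{(-\Re z)^k}{k!}\,G^{(k)}(z).$$

Cauchy's estimate, applied to $G$ and to $f=a^TG$, gives

$$\|D_k(z)\|\le1,\qquad|a^TD_k(z)|\le\|f\|_\infty.\tag{10}$$

Set $\mu=\lceil\log(2n/\delta)\rceil\ge2$ and $r=2\mu+1$. Let

$$\Lambda=\{2^g(1+jh/2)\mid g,h\in\mathbf Z\},$$

and write $\sigma_\lambda=\Re\lambda$ for $\lambda\in\Lambda$. The cells

$$Q_\lambda=\{z\mid\sigma_\lambda/2<\Re z\le\sigma_\lambda,\ |\Im(z-\lambda)|\le\sigma_\lambda/4\}$$

cover the open right half-plane. Fix a singular value decomposition of each $D_k(\lambda)$.

### A.2 Counting singular values

Fix $k\ge r$ and $0<\tau<1$, and put

$$\ell=\lceil2\log(n/\tau)\rceil,\qquad q=\lceil4(n/\tau)^{1/\mu}\rceil .$$

We claim that the matrices $D_k(\lambda)$, $\lambda\in\Lambda$, have in total at most $n\ell q$ singular values greater than $\tau$.

Write $k+1=k_1+k_2$ with $k_1,k_2\ge\mu+1$, and define

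$$T(\lambda,\lambda')=\sigma_\lambda^{k_1-1/2}\sigma_{\lambda'}^{k_2-1/2}\,C_0(\lambda I-A)^{-k_1}(\lambda'I-A)^{-k_2}B .$$

Then $T(\lambda,\lambda)=D_k(\lambda)$. Cauchy's formula along the imaginary axis gives

$$C_0(\lambda I-A)^{-k_1}(\lambda'I-A)^{-k_2}B=\frac1{2\pi}\int\frac{G(j\omega)\,d\omega}{(\lambda-j\omega)^{k_1}(\lambda'-j\omega)^{k_2}} .$$

Let $w_\lambda(\omega)=\sigma_\lambda/|\lambda-j\omega|$, so that $w_\lambda\le1$ and $\int w_\lambda^2\,d\omega=\pi\sigma_\lambda$. It follows that

$$\|T(\lambda,\lambda')\|\le\frac1{2\pi\sqrt{\sigma_\lambda\sigma_{\lambda'}}}\int(w_\lambda w_{\lambda'})^{\mu+1}d\omega.\tag{11}$$

Divide $\Lambda$ into $\ell q$ classes according to $g\bmod\ell$ and $h\bmod q$. Let $\lambda\ne\lambda'$ belong to the same class. There are two cases.

- If their real parts differ, the ratio of these is at least $2^\ell$. Bound the integrand in (11) by $w^2$ for the point with the smaller real part. This gives $\|T(\lambda,\lambda')\|\le\frac12 2^{-\ell/2}$.

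- If both have real part $\sigma$, then $|\lambda-\lambda'|\ge q\sigma/2$, so $w_\lambda w_{\lambda'}\le4/q$ everywhere. Also $\int w_\lambda w_{\lambda'}\,d\omega\le\pi\sigma$. This gives $\|T(\lambda,\lambda')\|\le\frac12(4/q)^\mu$.

In both cases $\|T(\lambda,\lambda')\|\le\tau/(2n)$.

Suppose that one class contains $n+1$ singular values greater than $\tau$. Let them occur at points $\lambda_i$, not necessarily distinct, with left and right singular vectors $y_i$ and $v_i$. Consider the $(n+1)\times(n+1)$ matrix with entries

$$y_i^*\,T(\lambda_i,\lambda_l)\,v_l .$$

By the definition of $T$, it factors through the state space and so has rank at most $n$. Its diagonal entries exceed $\tau$. An off-diagonal entry is zero if $\lambda_i=\lambda_l$, and has modulus at most $\tau/(2n)$ otherwise. The matrix is therefore strictly diagonally dominant and nonsingular. This contradiction proves the claim.

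### A.3 Subspaces for the cells

Call $(3/4)^is$ a *weighted singular value at $\lambda$* if $i\ge0$ and $s$ is a singular value of $D_{r+i}(\lambda)$. Let $\nu(\tau)$ be the number of weighted singular values greater than $\tau$, over all $i$ and $\lambda$. By (10), only indices $i$ with $(3/4)^i>\tau$ contribute. Section A.2 therefore gives

$$\nu(\tau)\le c\,n\,(n/\tau)^{1/\mu}\log^2(2n/\tau),\qquad0<\tau<1.\tag{12}$$

Put $\tau_0=2^{-K\mu}$, where $K\ge8$ is an absolute constant chosen below. Let $V_\lambda$ be the span of the right singular vectors whose weighted singular values at $\lambda$ exceed $\tau_0$. Let $S_\lambda$ be the sum of the remaining weighted singular values at $\lambda$, and put $S=\sum_\lambda S_\lambda$.

Since $2n\le2^\mu$, inequality (12) gives

$$\sum_\lambda\dim V_\lambda\le\nu(\tau_0)\le cK^22^Kn\mu^2.\tag{13}$$

It also gives

$$S\le\int_0^{\tau_0}\nu(\tau)\,d\tau\le cK^22^Kn\mu^2\tau_0 .$$

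For the last step, substitute $\tau=\tau_0x$ and use $x^{-1/\mu}\le x^{-1/2}$ on $(0,1)$.

We have $n\le2^\mu$, $1/\delta\le2^\mu$, $4^{r+1}=16\cdot2^{4\mu}$, and $r\mu^2\le c2^\mu$. Since $\mu\ge2$ and $K\ge8$, it follows that

$$\delta^{-1}rn4^{r+1}S\le cK^22^{K+(8-K)\mu}\le cK^22^{16-K}.$$

We can therefore fix $K$ so that

$$rn4^{r+1}S\le\delta/4.\tag{14}$$

For $z\in Q_\lambda$ we have $|z-\lambda|\le\frac{\sqrt5}4\sigma_\lambda\le(3/4)^2\sigma_\lambda$. Taylor expansion at $\lambda$ gives

$$D_r(z)=\Big(\frac{\Re z}{\sigma_\lambda}\Big)^r\sum_{i\ge0}\binom{r+i}i\Big(\frac{\lambda-z}{\sigma_\lambda}\Big)^iD_{r+i}(\lambda).$$

The binomial series shows that $\binom{r+i}i(3/4)^i\le4^{r+1}$. Hence, for every subspace $E\supseteq V_\lambda$ and every $z\in Q_\lambda$,

$$\|D_r(z)P_{E^\perp}\|\le4^{r+1}\sum_{i\ge0}(3/4)^i\|D_{r+i}(\lambda)P_{E^\perp}\|\le4^{r+1}S_\lambda.\tag{15}$$

### A.4 Subspaces for the intervals

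An interval of length zero has $\Delta=0$. For an interval $I$ of length $|I|>0$, put

$$\sigma_I=2r(r+1)|I|/\delta .$$

Let $E_I$ be the sum of the $V_\lambda$ over all cells $Q_\lambda$ that meet the rectangle $\{z\mid0<\Re z\le\sigma_I,\ \Im z\in I\}$. We verify that $E_I$ satisfies (7).

Let $f=a^TG$ with $\|f\|_\infty\le1$. The identity

$$r\int_0^\infty\sigma^{r-1}(\sigma+\zeta)^{-r-1}d\sigma=\zeta^{-1},\qquad\Re\zeta>0,$$

applied to the matrix $j\omega I-A$, gives

$$f(j\omega)=r\int_0^\infty a^TD_r(\sigma+j\omega)\,\frac{d\sigma}\sigma.\tag{16}$$

Take $\omega,\omega'\in I$, and split the integral at $\sigma_I$.

*The range $\sigma>\sigma_I$.* We have

$$\partial_\omega D_r(\sigma+j\omega)=-j(r+1)\,D_{r+1}(\sigma+j\omega)/\sigma .$$

By (10), this range contributes to $f(j\omega)-f(j\omega')$ a vector of norm at most

$$r(r+1)|I|\int_{\sigma_I}^\infty\sigma^{-2}d\sigma=\delta/2 .$$

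*The range $\sigma\le\sigma_I$.* The ray $\sigma+j\omega$ is covered by one cell for each dyadic range of $\sigma$, and each such range has $\int d\sigma/\sigma=\ln2<1$. Every cell used has $V_\lambda\subseteq E_I$. By (15) and (14), this part of (16), multiplied by $P_{E_I^\perp}$, has norm at most

$$rn4^{r+1}S\le\delta/4 .$$

The same holds at $\omega'$.

The three contributions sum to at most $\delta$. This proves (7), so $\Delta(I)\le\dim E_I$.

It remains to count how often each $V_\lambda$ is used. If $Q_\lambda$ meets the rectangle of $I$, then $\sigma_\lambda/2<\sigma_I$, that is,

$$|I|>\frac{\delta\sigma_\lambda}{4r(r+1)}.$$

In addition, $I$ meets the interval of length $\sigma_\lambda/2$ centered at $\Im\lambda$. At most $2+2r(r+1)/\delta$ intervals with disjoint interiors have both properties. By (13), with $K$ now fixed,

$$\sum_I\Delta(I)\le\Big(2+\frac{2r(r+1)}\delta\Big)\sum_\lambda\dim V_\lambda\le c\,n\,\delta^{-1}\mu^4 .$$

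Since $\mu\le2\log(2n/\delta)$, this proves Lemma 2. □
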